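# Influence in One Sum: A Short Analysis of the Corrected InfEst Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Lucier, Oren and Singer (KDD 2015). It states that for every $\epsilon\in(0,\frac14)$, their algorithm InfEst approximates the influence of a seed set in the independent cascade model within a factor of $1+8\epsilon$, with high probability. The theorem is false for the pseudocode as printed, whose Riemann sum omits its lowest terms. We prove it with those terms restored, keeping the original guesses, sample sizes and acceptance threshold. The proof consists of a telescoping identity and one Chernoff bound per guess. The failure probability is at most $n^{-2}$ on networks with $n\ge16$ nodes.

## 1. INTRODUCTION

To predict a contagion, or to choose where to start one, we need the expected size of the cascade generated by a given seed set. In the independent cascade model [5] this quantity is #P-hard to compute [9], so it is estimated by simulation. A small influence can take many simulations to estimate, while a large influence makes the simulations expensive.

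**Guessing the influence.** Lucier, Oren and Singer [7] balance these costs with an algorithm called InfEst. It tries decreasing guesses of the influence and tests each guess against a weighted sum of empirical tail probabilities. Their main theorem [7, Theorem 3] says that the first accepted guess is a $(1+8\epsilon)$ approximation. Their proof controls every tail probability separately. It divides the permitted error among the thresholds, treats small and large probabilities by different Chernoff estimates, and recombines the results by a union bound. This suggests a question.

*Must the tail probabilities be analyzed one at a time?*

They need not be. The weight of threshold $t$ and the number of simulations spent on it are both proportional to $t$. These factors cancel, so every simulation contributes at most the same small amount to the test. The whole test is therefore a single sum of small independent terms.

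**Main Results.** We use this observation to prove the $(1+8\epsilon)$ guarantee for every nonempty seed set and the full range $0<\epsilon<\frac14$ (Theorem 3). The proof needs no error bound for an individual threshold, no case distinction on tail probabilities, and no union bound over thresholds. It uses no result of [7], and we include the short proof of the one concentration inequality it needs. The same inequality bounds the simulation cost (Proposition 4).

The theorem concerns a corrected verifier, because the printed one fails even on deterministic cascades (Section 4). The correction restores the missing terms of the Riemann sum. We also multiply the sum by $1+\epsilon$, so that with high probability the output is not an underestimate. This rescaling is optional, and we prove the approximation guarantee without it as well. We do not revisit the MapReduce implementation or the query lower bound of [7].

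### 1.1 Related work

The algorithm and the statement we prove are due to Lucier, Oren and Singer [7]. Theirs is the only earlier analysis of InfEst that we know.

A different estimator simulates until the total cascade size passes a fixed budget. This is the stopping rule of Dagum, Karp, Luby and Ross [2]. Chen [1] repaired a gap in its analysis, and Nguyen et al. [8] gave another repair and applied the rule to influence. It achieves relative error $\epsilon$ with high probability at a total observed influence of $O(n\epsilon^{-2}\log n)$. These results do not imply a guarantee for InfEst, and we do not improve their bound. Our proof shows that InfEst requires only the kind of tail bound that underlies the stopping rule, with no stopping time or martingale to analyze.

The ingredients of our argument are standard. Lemma 1 is a form of the Chernoff–Hoeffding bound [4]. Searching through geometrically decreasing guesses is common in sublinear algorithms; see Eden, Ron and Seshadhri [3]. Bounding the total error of a multiscale estimator, instead of the error at each scale, is also a known idea. Lau and Scarlett [6] do so for one-bit mean estimation, using a variance bound and the median of means. Our contribution is to observe that the sample sizes of InfEst already permit such an argument, through a single Chernoff bound.

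## 2. PRELIMINARIES

**The Independent Cascade model.** Let $G=(V,E,\mathbf w)$ be a directed graph on $n\ge2$ nodes, and let $S\subseteq V$ be a nonempty set of initially infected nodes. Each newly infected node $u$ has one independent chance, of probability $w_{uv}$, to infect each out-neighbor $v$. Let $I$ be the final number of infected nodes. The *influence* of $S$ is $h=h_G(S)=\mathbb E[I]$. We use only that $|S|\le I\le n$ and that independent copies of $I$ can be simulated. Our results therefore also hold for cascades stopped after any fixed number of steps.

**Thresholds and guesses.** Fix $\epsilon\in(0,\frac14)$ and write $q=1+\epsilon$. The *thresholds* are the powers $1,q,q^2,\dots$ that are at most $n$. The *guesses* are the numbers $n,n/q,n/q^2,\dots$ that exceed $|S|$, followed by $|S|$. Each list has at most $R=2+\log_q n$ entries.

**A tail bound.** The following is our only probabilistic tool.

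LEMMA 1. *Let $W$ be a sum of independent random variables with values in $[0,b]$, and let $m\ge\mathbb E[W]$. For $0<a\le2m$,*
$$\mathbb P\big[\,|W-\mathbb E[W]|\ge a\,\big]\le 2e^{-a^2/(4bm)}.$$

PROOF. If $Z\in[0,1]$ and $|\lambda|\le1$, then $e^{\lambda Z}\le1+(\lambda+\lambda^2)Z$, and so $\mathbb E[e^{\lambda(Z-\mathbb E[Z])}]\le e^{\lambda^2\mathbb E[Z]}$. Multiplying over the summands of $W/b$ gives $\mathbb E[e^{\lambda(W-\mathbb E[W])/b}]\le e^{\lambda^2m/b}$. Apply Markov's inequality with $\lambda=\pm a/(2m)$. □

## 3. SAMPLING METHODS

We first show that the statistic used to test a guess is concentrated near $h$. The approximation guarantee then follows by comparing it with the acceptance threshold.

### 3.1 The score of a guess

Fix a sampling parameter $K>0$. The choice in [7] is $K=8\epsilon^{-2}\log^3n$. To test a guess $\tau$, run $L_t=\lceil Kt/\tau\rceil$ simulations for each threshold $t$, all independent. Let $\pi_t(L_t)$ be the fraction of these $L_t$ simulations that infect at least $t$ nodes. The *score* of $\tau$ is
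$$Y_\tau=1+\sum_t\epsilon t\cdot\pi_t(L_t).\tag{1}$$

LEMMA 2. *For every guess $\tau$ we have $h\le\mathbb E[Y_\tau]\le qh$. If $\tau\ge h$, then*
$$\mathbb P\big[\,|Y_\tau-\mathbb E[Y_\tau]|\ge\epsilon\tau/3\,\big]\le2e^{-\epsilon K/45}.$$

PROOF. By linearity,
$$\mathbb E[Y_\tau]=\mathbb E\Big[1+\sum_{t\le I}\epsilon t\Big],$$
where $t$ ranges over thresholds. Since $\epsilon t=qt-t$, the bracket telescopes to the least power of $q$ exceeding $I$. This power lies in $(I,qI]$, which proves the first claim.

A simulation for threshold $t$ contributes either $0$ or $\epsilon t/L_t\le\epsilon\tau/K$ to the score. Thus $Y_\tau-1$ is a sum of independent terms in $[0,\epsilon\tau/K]$, with mean at most $qh\le5\tau/4$. Apply Lemma 1 with $a=\epsilon\tau/3$, $b=\epsilon\tau/K$ and $m=5\tau/4$. □

### 3.2 The algorithm

The algorithm below is that of [7], with (1) as the verifier's score.

```
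ALGORITHM VerifyGuess(G, S, τ)
1  for each threshold t = 1, q, q², … ≤ n do
2      run L_t = ⌈Kt/τ⌉ simulations and record π_t(L_t)
3  accept if Y_τ ≥ (1 − 2ε)τ; otherwise reject

ALGORITHM InfEst(G, S, ε)
1  for each guess τ = n, n/q, n/q², …, |S| do
2      if VerifyGuess(G, S, τ) accepts then return τ
3  return 1
```

THEOREM 3. *Let $\epsilon\in(0,\frac14)$. With probability at least $1-2Re^{-\epsilon K/45}$,* InfEst *with score (1) returns a value $\tau$ satisfying*
$$h\le\tau\le(1+8\epsilon)h.$$
*If $n\ge16$ and $K\ge8\epsilon^{-2}\ln^3n$, this probability is at least $1-n^{-2}$.*

PROOF. Imagine that the scores of all guesses are computed in advance. By Lemma 2, except with probability $2Re^{-\epsilon K/45}$, every guess $\tau\ge h$ has its score strictly within $\epsilon\tau/3$ of its mean. Assume this event.

Every guess $\tau>(1+8\epsilon)h$ is rejected. Indeed, since $1+8\epsilon\le3$,
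$$Y_\tau<qh+\frac{\epsilon\tau}3<\Big(1-\frac{7\epsilon}{1+8\epsilon}+\frac\epsilon3\Big)\tau\le(1-2\epsilon)\tau.$$
Every guess $\tau\in[h,qh]$ is accepted, since
$$Y_\tau>h-\frac{\epsilon\tau}3\ge\Big(\frac1q-\frac\epsilon3\Big)\tau\ge(1-2\epsilon)\tau.$$
Some guess lies in $[h,qh]$, namely the least number $\tau^*=n/q^i$ that is at least $h$. The guesses decrease, so the output lies in $[\tau^*,(1+8\epsilon)h]$.

For the last claim, put $x=\epsilon^{-1}\ln n>11$. Then $R\le2+5x/4$ and $\epsilon K/45\ge\frac8{45}x\ln^2n\ge x$. Hence
$$2(R+1)e^{-\epsilon K/45}\le(6+5x/2)e^{-x}\le e^{-x/2}\le n^{-2}.\tag{2}$$
□

The base of the logarithm in $K$ is not specified in [7]. The theorem covers each of the bases $e$, $2$ and $1+\epsilon$.

We next bound the *total observed influence*, the sum of the cascade sizes over all simulations run to completion. The proof above never used independence between different guesses. We may therefore *reuse* simulations: for each threshold, keep the earlier simulations and run only enough new ones to reach the current $L_t$.

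PROPOSITION 4. *With probability at least $1-2(R+1)e^{-\epsilon K/45}$, the conclusion of Theorem 3 holds and the total observed influence is at most $2B$, where*
$$B=n\,(Kq^2/\epsilon^2+R^2)\ \text{ without reuse},\qquad B=n\,(Kq/\epsilon+R)\ \text{ with reuse}.$$

PROOF. On the event in the proof of Theorem 3, the algorithm stops no later than $\tau^*$. Let $W$ be the total size of all simulations scheduled for the guesses $\tau\ge\tau^*$, whether or not they are reached.

The thresholds sum to at most $qn/\epsilon$. The simulations used by guess $\tau$ therefore have expected total size at most $(Kqn/\epsilon)(h/\tau)+Rn$. Without reuse, we sum this bound over the guesses, using $\sum_{\tau\ge\tau^*}h/\tau\le q/\epsilon$. With reuse, the simulations used by $\tau^*$ include all the others. In both cases $\mathbb E[W]\le B$.

Lemma 1 with $b=n$ and $a=m=B$ now gives $\mathbb P[W\ge2B]\le2e^{-B/(4n)}\le2e^{-\epsilon K/45}$. □

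Take $K=8\epsilon^{-2}\ln^3n$ and $n\ge16$, without reuse. By (2), the cost is $O(n\epsilon^{-4}\log^3n)$ with probability at least $1-n^{-2}$. If $\epsilon\ge2/\ln n$, then $R\le\frac32\epsilon^{-1}\ln n$ gives
$$2B\le n\epsilon^{-2}\big(5q\ln^5n+\tfrac92\ln^2n\big)\le8(1+\epsilon)\,n\epsilon^{-2}\ln^5n.$$
This recovers the bound of [7, Proposition 4] for each fixed $\epsilon$ and all large $n$.

With reuse and the choice $K=45\epsilon^{-1}\ln(2(R+1)n)$, the failure probability is at most $1/n$ and the cost is $O(n\epsilon^{-2}\log(n/\epsilon))$, for every $\epsilon\in(0,\frac14)$.

## 4. THE PRINTED VERIFIER

The pseudocode in [7] uses the score $\sum_t(\epsilon t/q)\,\pi_t(L_t)$ over $t=\tau,q\tau,\dots,n$. The analysis there uses the same sum starting from $t=1$. We show that neither sum gives the claimed guarantee. In both examples $\epsilon=1/20$, and the output is always below $0.6h=(1-8\epsilon)h$, and hence below $h/(1+8\epsilon)$.

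**Starting at $\tau$.** Let $G$ be a directed path with all weights $1$, seeded at its first node, so that $I=h=n$. For a guess $\tau=n/q^i$, the printed score is at most
$$\sum_{j=0}^i\epsilon\tau q^{j-1}=n-\tau/q.$$
Acceptance therefore requires $n\ge(1-2\epsilon+1/q)\tau\ge1.85\,\tau$. The only other possible output is $1$, so the output is at most $h/1.85$.

**Starting at $1$.** Let $G$ consist of one edge $(u,v)$ of weight $1$ and $n-2\ge1$ isolated nodes. Take $S=\{u\}$, so that $I=h=2$. The score is at most
$$\sum_{j\ge0:\ q^j\le2}\epsilon q^{j-1}\le2-1/q\le1+\epsilon.$$
The output is therefore at most $(1+\epsilon)/(1-2\epsilon)=7/6<0.6h$.

**Restoring the missing terms.** The Riemann sum must also include $t=q^{-1},q^{-2},\dots$. These terms need no simulation, since $I\ge1$, and with the printed weights they total $\sum_{j\ge1}\epsilon q^{-j-1}=1/q$. The completed sum is thus
$$\frac1q+\sum_{t=1,q,q^2,\dots\le n}\frac{\epsilon t}{q}\,\pi_t(L_t)=\frac{Y_\tau}{q}.$$
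The approximation guarantee also holds for this score, without the rescaling in (1).

COROLLARY 5. *If the verifier uses the score $Y_\tau/q$, then, with the probability stated in Theorem 3,* InfEst *returns a value in $[h/q,\,(1+8\epsilon)h/q]$. This value is within a factor of $1+8\epsilon$ of $h$.*

PROOF. Put $g=h/q$. The score has mean in $[g,qg]$, and its independent summands still lie in $[0,\epsilon\tau/K]$. The interval $[g,qg]=[h/q,h]$ contains a guess, namely the largest guess that is at most $h$. The proofs of the tail bound in Lemma 2 and of Theorem 3 use only these three facts, so they apply with $g$ in place of $h$. □
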